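# How Much Envy Must Nash Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

A strategy profile is envy-proof if no deviation helps the deviator more than it helps an opponent. Yu proved that deciding whether an envy-proof Nash equilibrium exists is NP-complete, even in symmetric two-player games. We settle this problem for every fixed pair of rational tolerances $\alpha,\beta\ge0$, with payoffs in $[0,1]$. Deciding whether a two-player game has an $\alpha$-envy-proof $\beta$-Nash equilibrium is NP-complete if $\sqrt\alpha+\sqrt\beta<1$, and otherwise such a profile always exists. Symmetric two-player games obey the same dichotomy along a different explicit curve. For every fixed number $m\ge3$ of players we also find the exact threshold, below which the problem is $\exists\mathbb R$-complete. Finally, assuming the Almost-Exponential Time Hypothesis, we show that quasi-polynomial sampling is nearly optimal throughout the hard two-player regions when a sufficiently small constant slack is allowed.

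## 1 Introduction

A player who cares about her standing against a rival may accept a loss in order to inflict a larger one. A recommendation that is meant to survive both selfish and envious players has to satisfy two sets of incentive constraints. Yu [Yu17] called such a recommendation an envy-proof Nash equilibrium. It need not exist, and the main theorem of [Yu17] says that deciding its existence is NP-complete. We ask how far the two constraints must be relaxed before these obstacles disappear.

**Definition 1.1 ($(\alpha,\beta)$-equilibrium).** A profile is an *$(\alpha,\beta)$-equilibrium* if every unilateral deviation raises the deviator's payoff by at most $\beta$, and raises her payoff minus that of any one opponent by at most $\alpha$.

In the terms of [Yu17], this is an $\alpha$-envy-proof $\beta$-Nash equilibrium.

| | only action |
|---|---|
| cooperate | $1,\ 1$ |
| sabotage | $1/2,\ 0$ |

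*Figure 1: A game in which only the row player has a choice.*

Suppose that the row player in Figure 1 sabotages with probability $p$. She can raise her payoff by $p/2$, and she can raise her lead by $(1-p)/2$. So there is no $(\epsilon,\epsilon)$-equilibrium for $\epsilon<1/4$. We show that this example is the worst possible for two players with payoffs in $[0,1]$, and that the decision problem is NP-complete for every rational $\epsilon\in[0,1/4)$.

The following table gives the full classification, for fixed rational $\alpha,\beta\ge0$ and payoffs in $[0,1]$. Yu's theorem is the point $\alpha=\beta=0$ of the first two rows.

| Games | An $(\alpha,\beta)$-equilibrium always exists iff | Otherwise deciding existence is |
|---|---|---|
| two players | $\sqrt\alpha+\sqrt\beta\ge1$ | NP-complete |
| two players, symmetric | $\beta\ge\sigma(\alpha)$ | NP-complete |
| $m\ge3$ players, $m$ fixed | $\alpha\ge\theta_{m-1}(\beta)$ | $\exists\mathbb R$-complete |

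Here
$$\sigma(\alpha)=\sup_{0<p<1}\ p\max\{p,1-p\}\Big(1-\frac{\alpha}{1-p}\Big),\qquad 
\theta_k(\beta)=1-\frac1k+\Big(\max\Big\{0,\frac1{\sqrt k}-\sqrt\beta\Big\}\Big)^2 .$$

Section 4 introduces our main tool, a constant-size game that uses up both tolerances exactly. Section 5 locates the two-player thresholds and builds such a game at every point below them. Section 6 proves NP-completeness. It also shows that the least envy of an exact Nash equilibrium is NP-hard to approximate, with the largest possible gap. Section 7 studies the running time when some slack is allowed, and Section 8 treats more players.

## 2 Related Works and Discussion

### 2.1 Envy-proofness

The closest work is [Yu17]. Besides NP-completeness at $(0,0)$, it shows that a two-player profile is envy-proof exactly when it is an equilibrium of the zero-sum game of payoff differences. It adapts the sampling method of Lipton, Markakis and Mehta [LMM03] to approximate envy-proof Nash equilibria, and it gives sufficient conditions for existence in special multiplayer games. To our knowledge, neither the existence thresholds nor hardness at positive constant tolerances were known.

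### 2.2 Equilibria with Side Conditions

**Exact equilibria.** NP-hardness of Nash equilibria with additional properties goes back to Gilboa and Zemel [GZ89] and Conitzer and Sandholm [CS08]. Like [CS08] and [Yu17], we encode a satisfying assignment as a uniform distribution on literals. With three players many such problems are complete for $\exists\mathbb R$, the class of problems reducible to the existential theory of the reals [SŠ17, GMVY18]. In Section 8 we follow Hansen [Han19] and Berthelsen and Hansen [BH20] in letting a third player test signed bilinear equations.

**Approximate equilibria.** Braverman, Ko and Weinstein [BKW15] and Deligkas, Fearnley and Savani [DFS18] derived conditional quasi-polynomial lower bounds for side conditions such as high welfare. They start from the free games of Aaronson, Impagliazzo and Moshkovitz [AIM14]. Section 7 borrows two devices used by Babichenko, Papadimitriou and Rubinstein [BPR16] and in [DFS18]. One is the division of a formula into blocks of square-root size. The other is the use of subset tests, due to Althöfer [Alt94], to force nearly uniform play.

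**The complexity assumption.** The bounds of [BKW15, DFS18] assume the Exponential Time Hypothesis, whose refutation was announced in 2026 (see [Man26]). We use Manurangsi's weaker Almost-ETH, and only in Theorem 4(c).

## 3 Definition

A game has players $P_1,\dots,P_m$, finite action sets, and payoff functions $u_1,\dots,u_m$. Players randomize independently, and $u_i$ also denotes expected payoff. Input games are explicit tables of rationals. A game is *normalized* if all its payoffs lie in $[0,1]$. Throughout, $\alpha$ and $\beta$ are nonnegative rationals.

**Definition 3.1 (Regret and envy).** For a profile $\mathbf x$ and players $i\ne j$, let
$$R_i(\mathbf x)=\max_a u_i(a:\mathbf x_{-i})-u_i(\mathbf x),\qquad 
E_{ij}(\mathbf x)=\max_a\,(u_i-u_j)(a:\mathbf x_{-i})-(u_i-u_j)(\mathbf x),$$
where $a$ ranges over the actions of $P_i$.

These quantities are nonnegative and continuous in $\mathbf x$. An $(\alpha,\beta)$-equilibrium is a profile with all $E_{ij}\le\alpha$ and all $R_i\le\beta$.

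For two players we write profiles as $(x,y)$, and put $D=u_1-u_2$, $E_1=E_{12}$ and $E_2=E_{21}$. A two-player game is *symmetric* with matrix $A$ if $u_1(x,y)=A(x,y)$ and $u_2(x,y)=A(y,x)$. In that case $D(x,y)=-D(y,x)$. Equilibria of symmetric games are not required to be symmetric.

## 4 Warm-up: Playing Two Games at Once

Let $H$ have payoffs in $[0,\lambda]$ for a rational $\lambda<1$, and let $F$ be a normalized game with the same players. In the game $H\oplus F$, each player chooses one action in $H$ and one in $F$, and receives $u_i^H+(1-\lambda)u_i^F$. This game is normalized, and it is symmetric if $H$ and $F$ are.

**Definition 4.1 (Tight game).** A two-player game with rational payoffs in $[0,\lambda]$, $\lambda<1$, is *$(\alpha,\beta)$-tight* if it has an $(\alpha,\beta)$-equilibrium, and every such equilibrium satisfies $E_1=E_2=\alpha$ and $R_1=R_2=\beta$.

**Lemma 1.** *If a profile $\mathbf x$ of $H\oplus F$ has marginals $\mathbf x^H$ and $\mathbf x^F$, then*
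$$R_i(\mathbf x)=R_i(\mathbf x^H)+(1-\lambda)R_i(\mathbf x^F),\qquad E_{ij}(\mathbf x)=E_{ij}(\mathbf x^H)+(1-\lambda)E_{ij}(\mathbf x^F).\tag{1}$$
*If $H$ is $(\alpha,\beta)$-tight, then $H\oplus F$ has an $(\alpha,\beta)$-equilibrium if and only if $F$ has a $(0,0)$-equilibrium.*

*Proof.* Expected payoffs depend only on the marginals, and a deviator chooses her two coordinates freely. Hence each maximum in Definition 3.1 splits, which gives (1).

If $\mathbf x$ is an $(\alpha,\beta)$-equilibrium, then so is $\mathbf x^H$, by (1). Tightness then forces all regrets and envies of $\mathbf x^F$ to vanish. Conversely, take the product of an $(\alpha,\beta)$-equilibrium of $H$ and a $(0,0)$-equilibrium of $F$. ∎

## 5 On (Non)-Existence

For which tolerances is there a tight game? There is one whenever an equilibrium can fail to exist.

**Theorem 1.**

*(a) If $\sqrt\alpha+\sqrt\beta\ge1$, every normalized two-player game has an $(\alpha,\beta)$-equilibrium. Otherwise there is an $(\alpha,\beta)$-tight game.*

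*(b) If $\beta\ge\sigma(\alpha)$, every normalized symmetric game has an $(\alpha,\beta)$-equilibrium. Otherwise there is a symmetric $(\alpha,\beta)$-tight game.*

Some symmetric games have no $(0,0)$-equilibrium ([Yu17], or Section 6.1). By Lemma 1, both existence conditions are therefore also necessary. On the diagonal $\alpha=\beta$, the threshold is $1/4$ in general, and for symmetric games it is
$$\max_{0<p<1}\frac{p^2(1-p)}{1-p+p^2}\approx0.1916 .$$

The theorem follows from the next four lemmas. We prove the first for any number of players. Note that $\alpha\ge\theta_1(\beta)$ is equivalent to $\sqrt\alpha+\sqrt\beta\ge1$.

**Lemma 2.** *If $k\ge1$ and $\alpha\ge\theta_k(\beta)$, every normalized $(k+1)$-player game has an $(\alpha,\beta)$-equilibrium.*

*Proof.* Given $\mathbf x_{-i}$, call a strategy of $P_i$ *acceptable* if it gives $R_i\le\beta$ and $E_{ij}\le\alpha$ for all $j\neq i$. The acceptable strategies form a convex set, and this correspondence has a closed graph. By Kakutani's theorem it suffices to show that the set is nonempty.

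Fix $\mathbf x_{-i}$ and omit it from the notation. Let the action $s$ maximize $u_i$, let $a_j$ maximize $u_i-u_j$, and put $t_j=u_i(s)-u_i(a_j)\ge0$. Set $\beta'=\min\{\beta,1/k\}$ and $\tau_0=2\sqrt{\beta'/k}$, so that $\theta_k(\beta)=1+\beta'-\tau_0$.

Let $\tau$ be the largest number in $[0,\tau_0]$ for which the weights $p_j=\max\{0,\tau-t_j\}$ have sum at most $1$. Let $z$ put weight $p_j$ on $a_j$ and the remaining weight on $s$. Its regret is
$$R_i=\sum_jp_jt_j=\sum_jp_j(\tau-p_j)\le k\tau^2/4\le\beta'.$$
Its envy toward $P_j$ is
$$E_{ij}=\big(u_i(a_j)-u_i(z)\big)+\big(u_j(z)-u_j(a_j)\big)\le(R_i-t_j)+(1-p_j)\le1+R_i-\tau .$$
If $\tau=\tau_0$, this is at most $\theta_k(\beta)$. Otherwise $\sum_jp_j=1$. Then $R_i=\tau-\sum_jp_j^2\le\tau-1/k$, and so $E_{ij}\le1-1/k\le\theta_k(\beta)$. ∎

**Lemma 3.** *If $\sqrt\alpha+\sqrt\beta<1$, there is an $(\alpha,\beta)$-tight game.*

*Proof.* The infimum of $\beta/p+\alpha/(1-p)$ over $0<p<1$ is $(\sqrt\alpha+\sqrt\beta)^2<1$. Hence there are rationals $T,U>0$ with
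$$\lambda:=T+U<1,\qquad \rho:=\beta/T+\alpha/U<1 .$$
Since $\beta<T$ and $\alpha<U$, the game in Figure 2 has payoffs in $[0,\lambda]$.

| | $\ell$ | $\ell'$ |
|---|---|---|
| $s$ | $T+\alpha,\ \lambda$ | $\lambda,\ \lambda$ |
| $e$ | $\alpha,\ 0$ | $U,\ 0$ |
| $w$ | $T+\alpha-\beta,\ T+\alpha-\beta$ | $T,\ T+\alpha$ |

*Figure 2: A tight game.*

At $(w,\ell)$ both regrets equal $\beta$ and both envies equal $\alpha$. To see that there is no other $(\alpha,\beta)$-equilibrium, define
$$\Phi(a,b)=\frac{u_1(s,b)-u_1(a,b)}{T}+\frac{D(e,b)-D(a,b)}{U}.$$
The deviations to $s$ and to $e$ show that $\mathbb E\,\Phi\le\rho$ in every $(\alpha,\beta)$-equilibrium. But $\Phi=1$ on rows $s$ and $e$, $\Phi(w,\ell')>1$, and $\Phi(w,\ell)=\rho$. So all the probability lies on $(w,\ell)$. ∎

**Lemma 4.** *If $\beta\ge\sigma(\alpha)$, every normalized symmetric game has an $(\alpha,\beta)$-equilibrium of the form $(x,x)$.*

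*Proof.* If $\alpha=0$, then $\beta\ge1$, and an optimal strategy $x$ of the zero-sum game $D$ will do. So let $\alpha>0$. For mixed strategies $s$ and $e$, put
$$p=1-\frac{\alpha}{\max\{\alpha,D(e,s)\}}\in[0,1),\qquad x=(1-p)s+pe .$$
The strategy $x$ is continuous in $(s,e)$. By Kakutani's theorem there is a pair $(s,e)$ such that $s$ maximizes $A(\cdot,x)$ and $e$ maximizes $D(\cdot,x)$.

The envy at $(x,x)$ is $D(e,x)=(1-p)D(e,s)\le\alpha$. The regret is $p\,(A(s,x)-A(e,x))$, which vanishes if $p=0$. If $p>0$, then $D(e,s)=\alpha/(1-p)$. Using $A(s,s)\le1$ and $A(e,e)\ge0$, we get
$$A(s,x)-A(e,x)\le(1-p)\big(1-A(e,s)\big)+pA(s,e)\le\max\{p,1-p\}\big(1-D(e,s)\big).$$
So the regret is at most $\sigma(\alpha)$. ∎

**Lemma 5.** *If $\beta<\sigma(\alpha)$, there is a symmetric $(\alpha,\beta)$-tight game.*

*Proof.* The hypothesis implies $\alpha,\beta<1$. The actions are $s$, $e$ and, in the last case, $d$, in this order. For a profile $(x,y)$, write $a=x_e$ and $b=y_e$.

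**Case 1: $\beta=0$.** Let $\delta=(1-\alpha)/3$ and
$$A=\begin{pmatrix}\alpha+2\delta&\delta\\ \alpha+\delta&0\end{pmatrix}.$$
The action $s$ is strictly dominant, and both envies at $(s,s)$ equal $\alpha$.

**Case 2: $\alpha=0<\beta$.** Let $T=\beta$, $\lambda=(1+\beta)/2$ and
$$A=\begin{pmatrix}\lambda&T\\ \lambda&0\end{pmatrix}.\tag{2}$$
In any game of the form (2) with $\lambda>T>0$,
$$E_1=(\lambda-T)(1-a),\qquad E_2=(\lambda-T)(1-b),\qquad R_1=R_2=Tab .$$
Here zero envy forces $a=b=1$, and then both regrets equal $\beta$.

**Case 3: $\alpha,\beta>0$, and $\alpha/(1-p)+\beta/p^2<1$ for some $p\in(0,1)$.** We may take $p$ rational. Use (2) with $T=\beta/p^2$ and $\lambda=T+\alpha/(1-p)$. The envy constraints say that $a,b\ge p$, and the regret constraints say that $ab\le p^2$. So $a=b=p$ is the only solution, and it meets all four constraints with equality.

**Case 4: none of the above.** Now the hypothesis gives $\beta<p'(1-p'-\alpha)\le(1-\alpha)^2/4$ for some $p'\in(0,1)$. Put $p=(1-\alpha)/2<1/2$, so that $\alpha=1-2p$ and $\beta<p^2$.

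Since the inequality of Case 3 fails at $3/5$, we have $\beta\ge\frac9{25}-\frac9{10}\alpha$. Hence $p^2-1.8p+0.54>0$. This quadratic decreases on $[0,1/2]$ and is negative at $0.381$, so $p<0.381<(3-\sqrt5)/2$. It follows that $(1-2p)(1-p)>p^2$.

Set
$$U=\frac{\alpha}{1-p},\qquad T=\frac{\beta}{p(1-p)},\qquad\lambda=T+U .$$
From $\beta<p^2$ we get $\lambda<1$ and $U/T>(1-2p)/p>p/(1-p)$. Choose a rational $\kappa$ with $p/(1-p)<\kappa<\min\{1,U/T\}$, and let
$$A=\begin{pmatrix}\lambda&0&\lambda\\ U&0&U\\ 0&\kappa\lambda&0\end{pmatrix}.$$
Against $y$, the three actions earn $\lambda(1-b)$, $U(1-b)$ and $\kappa\lambda b$.

Let $x^*=(1-p,p,0)$. Against $x^*$, the action $s$ is a best response, and $e$ is the only action with $D(\cdot,x^*)>0$. Thus both regrets at $(x^*,x^*)$ equal $Tp(1-p)=\beta$, and both envies equal $U(1-p)=\alpha$.

Now let $(x,y)$ be any $(\alpha,\beta)$-equilibrium. By symmetry assume $a\ge b$. The action $e$ earns at least $T\max\{1-b,\kappa b\}$ less than a best response to $y$. Therefore
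$$R_1\ge aT\max\{1-b,\kappa b\}.$$
If $p<a<1-p$, this is at least $Ta(1-a)>\beta$. If $a\ge1-p$, it is at least $(1-p)T\kappa/(1+\kappa)>\beta$. Hence $b\le a\le p$.

Put $\Delta=2p-a-b\ge0$ and $K=\lambda(x_d+y_d)$. Adding the two players' deviations to $e$ gives
$$2\alpha\ge D(e,y)+D(e,x)=U(2-a-b)-\kappa K=2\alpha+U\Delta-\kappa K .$$
So $K\ge(U/\kappa)\Delta$. Adding their deviations to $s$ gives
$$\begin{aligned}2\beta&\ge T(a+b-2ab)+\lambda x_d\big(1-(1+\kappa)b\big)+\lambda y_d\big(1-(1+\kappa)a\big)\\&\ge T(a+b-2ab)+(1-2a)K .\end{aligned}$$
Substituting the identity
$$a+b-2ab=2p(1-p)-(1-2a)\Delta+2(p-a)^2$$
yields $0\ge(1-2a)(K-T\Delta)$, and so $K\le T\Delta$. Since $U/\kappa>T$, the two bounds on $K$ force $\Delta=K=0$. That is, $x=y=x^*$. ∎

## 6 Envy-proof Nash at Every Tolerance

We can now state the main theorem.

**Theorem 2.** *Fix rationals $\alpha,\beta\ge0$, and consider the problem of deciding whether a normalized two-player game has an $(\alpha,\beta)$-equilibrium.*

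*(a) The problem is NP-complete if $\sqrt\alpha+\sqrt\beta<1$. Otherwise the answer is always yes.*

*(b) Restricted to symmetric games, it is NP-complete if $\beta<\sigma(\alpha)$. Otherwise the answer is always yes.*

Tight games transfer hardness from $(0,0)$ to $(\alpha,\beta)$, so we could start from Yu's reduction. We use a different one because it withstands the errors allowed in Section 7, and because it gives the following gap.

**Theorem 3.** *For every fixed $\alpha<1$, it is NP-hard to distinguish normalized symmetric games with an envy-proof Nash equilibrium from those in which no exact Nash equilibrium is $\alpha$-envy-proof.*

The range of $\alpha$ is optimal, since every Nash equilibrium of a normalized game is $1$-envy-proof.

The idea is to let each player test her opponent's strategy, and to give each player a bit that matters only when she is tested. Selfishness and envy prefer opposite values of this bit. So tests are available as deviations, but nobody can use them in an envy-proof Nash equilibrium.

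### 6.1 Proof of Theorem 3

A *conflict system* consists of disjoint nonempty finite sets $V_1,\dots,V_q$ of *labels*, with union $V$, and a symmetric function $C:V\times V\to\{0,1\}$. A *selection* $f$ picks one $f_i\in V_i$ for each $i$. For selections $f$ and $g$, put
$$\operatorname{cost}(f,g)=\frac1{q^2}\sum_{i,j}C(f_i,g_j).$$

Fix an integer $W\ge3$ and a family of subsets of $[q]$, called *tests*, that includes all singletons. Write $[\,\cdot\,]$ for the indicator of a statement. For labels $v\in V_i$ and $v'$, and a test $S$, define
$$B(v,v')=-C(v,v'),\qquad B(S,v)=[i\in S]-|S|/q,\qquad B(\cdot,S)=0 .$$
An action is a pair $(a,b)$, where $a$ is a label or a test and $b\in\{0,1\}$. Consider the symmetric game
$$A\big((a,b),(a',b')\big)=B(a,a')+b\,[a'\text{ is a test}]+Wb'\,[a\text{ is a test}].$$
Its payoffs lie in $[-1,W+1]$. Let $F=(A+1)/(W+2)$ be its normalization.

For a profile $(x,y)$, let $\pi_i$ be the probability that $P_i$ plays a test. Let $c$ be the probability that both play labels and that these labels conflict. The bit has the following effect.

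> $(*)$ Whatever her first coordinate is, if $P_1$ changes her bit from $0$ to $1$, then her payoff rises by $\pi_2$ and her opponent's rises by $W\pi_2$. The same holds with the players exchanged.

**Claim 1.** *If $\operatorname{cost}(f,f)=0$ for some $f$, then $A$ has a $(0,0)$-equilibrium. If $\operatorname{cost}(f,g)>0$ for all $f,g$, then in every Nash equilibrium of $A$ some player has envy at least $W-1$.*

*Proof.* For the first part, let both players choose $(f_i,0)$ with $i$ uniform. Both receive $0$. A deviation to a label gives both players the same nonpositive payoff. A deviation to a test gives both players $0$.

For the second part, let $(x,y)$ be a Nash equilibrium. Suppose first that $\pi_1=\pi_2=0$. Then $P_1$ earns $-c$, while the test $\{i\}$ earns at least $y(V_i)-1/q$. These $q$ lower bounds sum to zero. Hence $c=0$ and $y(V_i)=1/q$ for all $i$, and likewise $x(V_i)=1/q$. Independently draw each $f_i$ from $x$ conditioned on $V_i$, and each $g_j$ from $y$ conditioned on $V_j$. The expected cost is $c=0$, a contradiction.

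So we may assume that $\pi_2>0$. By $(*)$, $P_1$ uses bit $1$ with certainty. Then every test earns $P_2$ at least $W-1\ge2$, and every label earns at most $1$. Hence $\pi_2=1$. By $(*)$ again, switching to bit $0$ raises the lead of $P_1$ by $W-1$. ∎

Given a 3SAT formula, let $V_i$ be the set of literal occurrences in clause $i$. Two occurrences conflict if they are complementary, or if they are distinct and belong to the same clause. Use only the singleton tests, so that the game has polynomial size.

A satisfying assignment gives a selection with $\operatorname{cost}(f,f)=0$. Conversely, $\operatorname{cost}(f,g)=0$ forces $f=g$ and makes the chosen literals consistent, so the formula is satisfiable. Taking $W$ with $(W-1)/(W+2)>\alpha$ proves the theorem. ∎

### 6.2 Proof of Theorem 2

The cases in which the answer is always yes are covered by Theorem 1. In the other cases, fix a tight game $H$, symmetric for part (b). By Lemma 1, composing the reduction of Section 6.1 with $F\mapsto H\oplus F$ proves NP-hardness.

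Membership in NP needs an argument, because at positive tolerances guessing the supports no longer leaves a linear system. We use the following theorem of Grigoriev and Pasechnik [GP05, Theorem 1.2]. For a fixed number of rational quadratic equations in any number of variables, one can compute in polynomial time a set of points meeting every connected component of their real solution set. The points are given by real univariate representations, at which linear inequalities can be checked in polynomial time [BPR06, Chapter 10]. We combine this with guessing the active constraints, as in Vavasis [Vav90].

Let $\Pi$ be the polytope of tuples $(x,y,v_1,v_2)$ in which $x,y$ are mixed strategies, $v_1,v_2\in[0,1]$, and for all actions $a,b$,
$$u_1(a,y)\le v_1+\beta,\quad u_2(x,b)\le v_2+\beta,\quad D(a,y)\le v_1-v_2+\alpha,\quad -D(x,b)\le v_2-v_1+\alpha .$$
Let $Z$ be the solution set of the two quadratic equations $v_i=u_i(x,y)$. An $(\alpha,\beta)$-equilibrium exists exactly when $\Pi\cap Z\ne\emptyset$.

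A certificate is a subset of the inequalities defining $\Pi$. The verifier turns them into equalities and parametrizes the resulting affine space $L$ by Gaussian elimination. It computes sample points of $Z\cap L$, and accepts if one of them lies in $\Pi$. Acceptance clearly implies that $\Pi\cap Z\neq\emptyset$.

Conversely, suppose that $\Pi\cap Z\ne\emptyset$. Let $\Gamma$ be a face of $\Pi$ of least dimension that meets $Z$, and choose the certificate for which $L$ is the affine hull of $\Gamma$. By minimality, $Z$ misses the relative boundary of $\Gamma$. Hence $Z\cap\Gamma$ is nonempty, closed and open in $Z\cap L$. It therefore contains a whole component of $Z\cap L$, and so it contains a sample point. ∎

## 7 On Approximation

Theorem 2 asks for the tolerances to be met exactly. If an algorithm may exceed them by a constant $\eta$, sampling solves the problem in quasi-polynomial time. Can one do much better anywhere below the thresholds?

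Almost-ETH [Man26, Hypothesis 3 and Lemma 4] states that there is no $\gamma>0$ for which 3SAT with $M$ clauses can be decided in deterministic time $O(2^{M^{1-\gamma}})$.

**Theorem 4.** *Fix rationals $\alpha,\beta\ge0$ with $\sqrt\alpha+\sqrt\beta<1$. Let $\mathrm{Gap}_\eta$ be the problem of distinguishing normalized two-player games with an $(\alpha,\beta)$-equilibrium from those with no $(\alpha+\eta,\beta+\eta)$-equilibrium. Let $n\ge2$ bound the number of actions of each player.*

*(a) For every fixed rational $\eta\in(0,1)$, $\mathrm{Gap}_\eta$ can be solved by checking $n^{O(\log n/\eta^2)}$ profiles.*

*(b) For some $\eta=\eta(\alpha,\beta)>0$, 3SAT with $M$ clauses reduces to $\mathrm{Gap}_\eta$ in time $2^{\sqrt M\operatorname{polylog}M}$.*

*(c) For this $\eta$, assuming Almost-ETH, $\mathrm{Gap}_\eta$ has no deterministic algorithm with running time $n^{O((\log n)^{1-\gamma})}$ for any $\gamma\in(0,1)$.*

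*If $\beta<\sigma(\alpha)$, parts (b) and (c) hold even for symmetric games.*

Part (a) is the argument of [LMM03], used in [Yu17] for $\beta=0$. The new parts are (b) and (c).

### 7.1 Proof of Theorem 4

**Part (a).** Let $(x,y)$ be an $(\alpha,\beta)$-equilibrium. Let $\hat x$ and $\hat y$ be the empirical distributions of $N=\lceil32\ln(16n)/\eta^2\rceil$ independent samples from $x$ and from $y$. By Hoeffding's inequality and a union bound over at most $4n$ events, with positive probability
$$|u_i(a,\hat y)-u_i(a,y)|\le\eta/8\quad\text{and}\quad|u_i(\hat x,b)-u_i(x,b)|\le\eta/8\qquad\text{for all }i,a,b .$$
Then $|u_i(\hat x,\hat y)-u_i(x,y)|\le\eta/4$. So regrets change by at most $3\eta/8$ and envies by at most $3\eta/4$. It suffices to check the at most $n^{2N}$ pairs of empirical distributions.

**Part (b).** We first need a robust version of Claim 1.

**Claim 2.** *In the construction of Section 6.1, let $W=3$ and let every subset of $[q]$ be a test. If $\operatorname{cost}(f,g)\ge\delta$ for all $f,g$, then in every profile of $F$ some regret or envy is at least $\delta/130$.*

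*Proof.* Let $\epsilon$ be the largest regret or envy of $(x,y)$ in the unnormalized game $A$. Apply $(*)$ to the two deviations of $P_1$ that set her bit to $1$ and to $0$. This gives $\pi_2\le R_1+E_1\le2\epsilon$. Likewise $\pi_1\le2\epsilon$. So $P_1$ earns at most $-c+4\pi_1+\pi_2\le-c+10\epsilon$.

Put $t_y=\sum_i\max\{0,y(V_i)-1/q\}$, and define $t_x$ in the same way. The test $\{i:y(V_i)>1/q\}$ earns $P_1$ at least $t_y$. Hence $c+t_y\le11\epsilon$, and likewise $c+t_x\le11\epsilon$.

Let $\bar x$ be the distribution on labels that gives each $V_i$ mass $1/q$, divided in proportion to $x$, or arbitrarily if $x(V_i)=0$. Its total variation distance from the first coordinate of $x$ is $t_x+\pi_1$. Define $\bar y$ similarly. The probability of a conflict under $\bar x\times\bar y$ is an average of costs of pairs of selections. Therefore
$$\delta\le c+(t_x+\pi_1)+(t_y+\pi_2)\le26\epsilon .$$
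Normalization divides $\epsilon$ by $5$. ∎

We use Dinur's PCP theorem [Din07] in the form given in [Man26, Theorem 6]. There are constants $d,\delta_0>0$ and a polynomial-time map from 3SAT formulas with $M$ clauses to 3SAT formulas with $M'\le M\operatorname{polylog}M$ clauses, in which each variable occurs in at most $d$ clauses. The map preserves satisfiability. If the input is unsatisfiable, every assignment violates at least $\delta_0M'$ clauses of the output.

Let $h=\lceil\sqrt{M'}\rceil$. Divide the variables of the output into $h$ blocks of size at most $3h$. A block is touched by at most $3dh$ clauses. So we can greedily color the clauses with $9dh$ colors in such a way that no two clauses of one color touch the same block. Each color then has at most $h$ clauses.

Form a conflict system with one label set for each block and one for each color, so that $q=(9d+1)h$.

- A label of a block is an assignment to its variables.
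- A label of a color is a choice of one literal from each of its clauses.
- A block label and a color label conflict if the assignment falsifies a chosen literal. There are no other conflicts.

An empty block or color has a single empty label.

If the formula is satisfiable, some $f$ has $\operatorname{cost}(f,f)=0$, and $F$ has a $(0,0)$-equilibrium by Claim 1. Otherwise, take any $f$ and $g$. The block labels of $f$ violate at least $\delta_0M'$ clauses. For a violated clause of color $j$, the literal chosen by $g_j$ is falsified by some block label $f_i$. The pair $(i,j)$ determines the clause. Hence
$$\operatorname{cost}(f,g)\ge\frac{\delta_0M'}{q^2}\ge\delta:=\frac{\delta_0}{4(9d+1)^2}.$$
The game $F$ of Claim 2 has $2^{O(h)}$ actions and can be built in time $2^{O(h)}$.

Fix an $(\alpha,\beta)$-tight game $H$, symmetric if $\beta<\sigma(\alpha)$, and put $\xi=(1-\lambda)\delta/390$. There is a rational $\eta\in(0,\xi]$ such that every $(\alpha+\eta,\beta+\eta)$-equilibrium of $H$ has both envies at least $\alpha-\xi$ and both regrets at least $\beta-\xi$. Otherwise a limit point of counterexamples as $\eta\to0$ would contradict tightness. This $\eta$ does not depend on the formula.

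The reduction outputs $H\oplus F$. If the formula is satisfiable, Lemma 1 gives an $(\alpha,\beta)$-equilibrium. If it is not, suppose that $\mathbf x$ is an $(\alpha+\eta,\beta+\eta)$-equilibrium. By (1), so is $\mathbf x^H$. By (1) again, all regrets and envies of $\mathbf x^F$ are then at most $2\xi/(1-\lambda)=\delta/195$. This contradicts Claim 2.

**Part (c).** The reduction has $\log n\le\sqrt M\operatorname{polylog}M$. An algorithm with the stated running time would therefore decide 3SAT in time $2^{M^{1-\gamma/2}\operatorname{polylog}M}$, contrary to Almost-ETH. ∎

## 8 Multiplayer Games

With more players, the conditions $E_{ij}\le\alpha$ are the $(\alpha,1)$-coalitional envy-proofness of [Yu17]. A player's envy toward one opponent can now conflict with her envy toward another. This changes both the threshold and the complexity class.

**Theorem 5.** *Fix $m\ge3$ and rationals $\alpha,\beta\ge0$. If $\alpha\ge\theta_{m-1}(\beta)$, every normalized $m$-player game has an $(\alpha,\beta)$-equilibrium. Otherwise, deciding whether such a game has one is $\exists\mathbb R$-complete.*

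Taking $\beta=1$ removes the Nash condition, and gives the following.

**Corollary 6.** *For fixed $m\ge3$ and rational $\alpha\ge0$, deciding whether a normalized $m$-player game has an $\alpha$-envy-proof profile is $\exists\mathbb R$-complete if $\alpha<\frac{m-2}{m-1}$. Otherwise such a profile always exists.*

For two players, by contrast, an exactly envy-proof profile always exists and can be found in polynomial time [Yu17].

### 8.1 Proof of Theorem 5

Let $k=m-1$. Existence is Lemma 2. Membership in $\exists\mathbb R$ holds because the equilibrium conditions form a polynomial-size system of polynomial inequalities.

For hardness, assume $\alpha<\theta_k(\beta)$. We build a game $H$ that uses up the tolerance for $E_{12}$, $E_{13}$ and $E_{31}$, and a game $F$ in which it is hard to decide whether these three envies can vanish.

**The game $H$.** We choose a rational $t\in(0,1/k]$ and a number $b\in\{0,\beta\}$ such that, with $\mu=1/(kt)-1\ge0$,
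$$\mu b=\mu\beta,\qquad b<t,\qquad\alpha+\mu\beta<1-t .$$
If $\beta\ge1/k$, take $t=1/k$ and $b=0$. Otherwise take $b=\beta$ and $t$ slightly larger than $\sqrt{\beta/k}$. This works because $\beta\le\sqrt{\beta/k}<1/k$, and because $1-t-\mu\beta$ tends to $\theta_k(\beta)$ as $t$ decreases to $\sqrt{\beta/k}$. Next choose a rational $\lambda<1$ with $b<\lambda t$ and $\alpha+\mu\beta<\lambda(1-t)$.

Player $P_1$ has actions $s,a_2,\dots,a_m,w$. Player $P_3$ has actions $\ell,\ell'$. Everyone else has one action. The payoffs, which all lie in $[0,\lambda]$, are as follows.

- Under $s$, everyone receives $\lambda$.
- Under $a_j$, player $P_1$ receives $\lambda(1-t)$, player $P_j$ receives $0$, and the others receive $\lambda$.
- Under $w$, every $P_j$ with $j\ge2$ receives $\lambda t+\alpha-b$. Player $P_1$ receives $\lambda-b$ against $\ell$, and $\lambda-b-\alpha$ against $\ell'$.

At $(w,\ell)$ we have $R_1=b$ and $E_{1j}=E_{31}=\alpha$ for all $j\ge2$. All other regrets and envies vanish. So $(w,\ell)$ is an $(\alpha,\beta)$-equilibrium.

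We claim that every $(\alpha,\beta)$-equilibrium of $H$ satisfies
$$E_{12}=E_{13}=E_{31}=\alpha.\tag{3}$$
This is immediate if $\alpha=0$. For $\alpha>0$, consider the following function on pure profiles:
$$\Phi=\mu(\lambda-u_1)+\frac1k\sum_{j\ge2}\big(\lambda(1-t)-u_1+u_j\big).$$
The deviations to $s$ and to the actions $a_j$ show that $\mathbb E\,\Phi\le\mu\beta+\alpha$ in every $(\alpha,\beta)$-equilibrium. Under $s$ and under each $a_j$, we have $\Phi=\lambda(1-t)>\mu\beta+\alpha$. Moreover,
$$\Phi(w,\ell)=\mu\beta+\alpha,\qquad\Phi(w,\ell')=\mu\beta+\alpha+(1+\mu)\alpha .$$
So $(w,\ell)$ is the only $(\alpha,\beta)$-equilibrium, which proves (3).

**The game $F$.** Given square integer matrices $Q_1,\dots,Q_r$, it is $\exists\mathbb R$-complete to decide whether there are probability vectors $x,y$ with $x^\top Q_hy=0$ for all $h$ ([Han19]; see [BH20, Proposition 2]).

Player $P_1$ chooses a row $i$ and a number $z\in\{2,3\}$. Player $P_2$ chooses a column $j$. Player $P_3$ either passes, or chooses an index $h$ and a sign. Everyone else has one action. If $P_3$ passes, all payoffs are $0$. Otherwise
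$$u_2=[z=2],\qquad u_3=[z=3]\pm Q_h(i,j),$$
and all other payoffs are $0$. We obtain $F$ by applying one increasing affine map that takes all these payoffs into $[0,1]$. This does not affect which regrets and envies vanish.

Suppose that $(x,y)$ solves the system. Let $P_1$ play $x$ with $z=2$, let $P_2$ play $y$, and let $P_3$ pass. Only $P_3$ can change any payoff. Her deviations raise $u_2$ and leave every other expected payoff unchanged. So this is a $(0,0)$-equilibrium of $F$.

Conversely, suppose that a profile of $F$ has $E_{12}=E_{13}=E_{31}=0$. Let $x$ and $y$ be the distributions of the row and the column, and let $\pi$ be the probability that $P_3$ does not pass. Before normalization, setting $z=3$ raises $u_1-u_2$ by $\pi\Pr[z=2]$, and setting $z=2$ raises $u_1-u_3$ by $\pi\Pr[z=3]$. Hence $\pi=0$. Now $E_{31}=0$ gives
$$\Pr[z=3]\pm x^\top Q_hy\le0$$
for every $h$ and both signs. So $(x,y)$ solves the system.

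**The reduction.** If the system is solvable, then $H\oplus F$ has an $(\alpha,\beta)$-equilibrium by (1). Conversely, by (1) and (3), any $(\alpha,\beta)$-equilibrium of $H\oplus F$ has an $F$-marginal with $E_{12}=E_{13}=E_{31}=0$, so the system is solvable. ∎
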